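# When Runge-Kutta Optimizers Overfit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to one logarithmic factor, the worst-case test error of every explicit stochastic Runge-Kutta optimizer run for several epochs with a small constant step on smooth convex losses. It is the error of stochastic gradient descent plus two terms whose exponents can be read from the Butcher tableau. Both terms vanish for Heun's method, Ralston's method and classical RK4. At least one is present for every method of order five or more. With the standard step $n^{-1/2}$, the Dormand-Prince method is statistically optimal after one epoch and can have constant excess risk after two, while nearly minimizing the training loss.

## 1 Introduction

Stochastic gradient descent (SGD) applies Euler's method to the gradient flow of one example at a time, and any Runge-Kutta method can take Euler's place. Singhal [1] tested stochastic versions of the schemes of Heun and Ralston. They reached lower training loss than SGD without reliably reaching better test performance, and the reason was left open. Related observations appear in [2], where they are attributed to a loss of implicit regularization, and in [3]. Convergence of stochastic Runge-Kutta methods is studied in [4]. Here we ask which integrators generalize as well as Euler's method, and how badly the others can fail.

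We answer this for smooth convex losses, where SGD is well understood. With $n$ examples, $T$ steps and step size $\eta$, the excess risk of SGD is of order $1/(\eta T)+\eta T/n$. The upper bound comes from the stability argument of Hardt, Recht and Singer [5], and lower bounds are in [6]. We show that, from the second epoch on, an arbitrary explicit Runge-Kutta method has worst-case excess risk of order

$$\frac1{\eta T}+\frac{\eta T}{n}+\eta^{2K+2}T^2+\eta^{2M+3}T,$$

as long as this is at most one. The indices $K,M\in\{1,2,\dots,\infty\}$ locate the negative weights and the zero weights of the tableau. Our lower bound loses a factor $\log T$ in the last term, and it assumes that no example is reused too quickly. For a fixed ordering of the data, this means $\eta n\gtrsim\log T$.

The closest results on overfitting concern nonsmooth losses. Feldman [7] constructed bad empirical minimizers, and [8, 9, 10] steered gradient descent toward them. Vansover-Hager, Koren and Livni [11] showed that SGD can overfit in its second epoch. We borrow from these papers the use of nearly orthogonal directions and the idea of storing the sample in the iterate. On smooth losses the bound of [5] rules out such behaviour for SGD. Attia and Koren [12] proved that momentum can be exponentially unstable on smooth losses. Our lower bounds concern the test error itself, and the instability behind them comes from the stages inside a step.

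On the numerical side, Dahlquist and Jeltsch [13] related contractivity to positive weights, and proved that irreducible explicit methods with positive weights have order at most four. Sanz-Serna and Zygalakis [14] used convex interpolation to show that the midpoint method can expand distances in one step on a convex gradient system. We use the energy estimate and the order argument of [13], and we also build our examples by interpolation. What is new is the size of the expansion for every tableau, a loss that sustains it for many epochs, and its conversion into excess risk with a matching upper bound.

## 2 Stochastic Convex Optimization

A *problem* is a distribution of examples $z$ together with losses $\ell(\cdot\,;z):\mathbb R^d\to\mathbb R$ that are convex, 1-Lipschitz and 1-smooth. We require the risk $F(x)=\mathbb E\,\ell(x;z)$ to have a minimizer $x^*$ with $\|x^*\|\le1$. The sample $S=(z_1,\dots,z_n)$ is drawn independently, and $F_S=\frac1n\sum_m\ell(\cdot\,;z_m)$ is the training loss.

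Fix an explicit $s$-stage tableau $(a_{ij},b_i)$ with $\sum_ib_i=1$ and nodes $c_i=\sum_ja_{ij}$. One step on the example $z$ is

$$X_i=x-\eta\sum_{j<i}a_{ij}g_j,\qquad g_i=\nabla\ell(X_i;z),\qquad x^+=x-\eta\sum_ib_ig_i. \tag{1}$$

We start at $x_0=0$ and run $E$ epochs, so $T=En$, with $n\ge2$. Each epoch uses every example once. The resulting *schedule* does not depend on the values of the examples. The output is $\bar x=\frac1T\sum_{t<T}x_t$. Define

$$\mathcal R=\sup\ \mathbb E\big[F(\bar x)-F(x^*)\big],\qquad B=\frac1{\eta T}+\frac{\eta T}n,$$

where the supremum is over all problems in all dimensions. Note that $B\ge\eta$ and $B\ge2/\sqrt n$.

Throughout, $0<\eta\le\eta_0$. The constants $\eta_0,c,C$, and those in $O(\cdot)$, depend only on the tableau. We begin with two elementary facts that hold for every tableau.

**Proposition 1.** *If $E=1$ and $\eta^2n\le1$, then $\mathcal R\le CB$.*

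*Proof.* We have $x^+=x-\eta\nabla\ell(x;z)+O(\eta^2)$, and $z$ is independent of $x$. Hence $d_t=\mathbb E\|x_t-x^*\|^2$ satisfies

$$d_{t+1}\le(1+C\eta^2)d_t-2\eta\,\mathbb E[F(x_t)-F(x^*)]+C\eta^2.$$

It follows that $d_t=O(1)$ for $t\le n$. Now sum over $t$ and use convexity. □

**Proposition 2.** *For every schedule, $\mathcal R\ge c\min\{1,B\}$.*

*Proof.* Let $z=\pm1$ be uniform and let $\lambda=c/\max\{1,\eta T\}$. Take $\ell(x;z)=\frac\lambda2(x-1)^2-\frac12zx$, with the quadratic continued linearly where $\lambda|x-1|>\frac12$. For small $c$, no stage reaches that region.

A step multiplies $x-1-z/(2\lambda)$ by a fixed number $1-\eta\lambda+O(\eta^2\lambda^2)$, whose $T$-th power is at least $\frac12$. Therefore $\bar x-1=-w_0+\sum_mw_mz_m$, where the coefficients are deterministic, $w_0\ge\frac12$ and $\sum_{m\ge1}w_m\ge c\eta T$. The expected excess risk is

$$\frac\lambda2\,\mathbb E(\bar x-1)^2\ge c\lambda\Big(1+\frac{\eta^2T^2}n\Big).\qquad\square$$

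## 3 Integration Schemes

A smooth loss has nearly equal gradients at nearby stages, so we group the stages by how close they must be. For $V\subseteq\{1,\dots,s\}$, write

$$a_i(V)=\sum_{j\in V}a_{ij},\qquad b(V)=\sum_{j\in V}b_j.$$

We call $b(V)$ the *weight* of $V$.

Let $\mathcal P_0$ be the partition with one class. Put $i$ and $j$ in the same class of $\mathcal P_{k+1}$ when $a_i(V)=a_j(V)$ for every $V\in\mathcal P_k$. For $U\in\mathcal P_{k+1}$, denote this common value by $a_U(V)$. Thus $\mathcal P_1$ groups stages with equal nodes. By induction each partition refines the previous one, so $\mathcal P_k=\mathcal P_{s-1}$ for $k\ge s-1$. This last partition is the one used in the classical merging of equivalent stages [15, Section IV.12].

**Definition.** With $\min\emptyset=\infty$ and $\eta^\infty=0$, let

$$K=\min\{k:\ b(V)<0\text{ for some }V\in\mathcal P_k\},$$

$$M=\min\{k:\ b(V)=0\text{ and }b(U)\,a_U(V)\ne0\text{ for some }V\in\mathcal P_k,\ U\in\mathcal P_{k+1}\}.$$

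Both indices are at least one. The extra terms in our bound reach order one after $\eta^{-q}$ steps, where $q=\min\{K+1,\,2M+3\}$.

| Method | $K$ | $M$ | $q$ |
|---|---|---|---|
| Euler, Heun, Ralston, classical RK4 | $\infty$ | $\infty$ | $\infty$ |
| Butcher's fifth-order method with nodes $0,\frac14,\frac14,\frac12,\frac34,1$ | $\infty$ | 2 | 7 |
| Midpoint, extragradient, fifth-order Cash-Karp | $\infty$ | 1 | 5 |
| Fifth-order Fehlberg and Dormand-Prince | 1 | 1 | 2 |

**Lemma 1.** *If $i,j$ lie in one class of $\mathcal P_k$, then $\|g_i-g_j\|\le\|X_i-X_j\|\le(C\eta)^{k+1}$. Stages in one class of $\mathcal P_{s-1}$ coincide.*

*Proof.* Take $C=2\max_i\sum_j|a_{ij}|$. The case $k=0$ follows from $\|g_j\|\le1$. If $i,j$ lie in one class of $\mathcal P_{k+1}$, choose a stage gradient $g_V$ from each $V\in\mathcal P_k$. Then

$$X_i-X_j=-\eta\sum_{V\in\mathcal P_k}\sum_{l\in V}(a_{il}-a_{jl})(g_l-g_V),$$

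which gives the induction step. For the last claim, let $k\to\infty$. □

## 4 Upper Bound

**Theorem 1.** *For every schedule with $\eta T\ge1$,*

$$\mathcal R\le C\big(B+\eta^{2K+2}T^2+\eta^{2M+3}T\big).$$

The proof compares (1) with a method that has positive weights. That method may be implicit, and it is used only in the analysis.

**Lemma 2.** *There is a Runge-Kutta method with positive weights summing to one whose steps are nonexpansive. If $\eta T\ge1$, its iterates $\hat x_t$ on the same examples satisfy*

$$\|x_t-\hat x_t\|^2\le C\big(\eta^{2K+2}T^2+\eta^{2M+3}T\big),\qquad t\le T.$$

*Proof.* (Lemma 2) Let $N=K-1$ if $K<\infty$, and $N=s$ otherwise. All classes of $\mathcal P_N$ have nonnegative weight. Let $\mathcal U$ consist of those with positive weight, and choose a representative stage $(X_U,g_U)$ in each. By Lemma 1,

$$x^+=x-\eta\sum_{U\in\mathcal U}b(U)g_U+O(\eta^{K+1}). \tag{2}$$

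Put $k=\min\{M,N\}$. We claim that there are constants $\hat a_{UU'}$ with

$$X_U=x-\eta\sum_{U'\in\mathcal U}\hat a_{UU'}g_{U'}+d_U,\qquad\|d_U\|=O(\eta^{k+1}). \tag{3}$$

For $k=0$ take $\hat a=0$. Otherwise, let $i$ represent $U$, and split $\sum_ja_{ij}g_j$ over the classes $V\in\mathcal P_{k-1}$.

- If $b(V)>0$, then $V$ contains some $U'\in\mathcal U$. Replacing each $g_j$, $j\in V$, by $g_{U'}$ costs $O(\eta^k)$.
- If $b(V)=0$, then $a_i(V)=0$, because the class of $i$ in $\mathcal P_k$ has positive weight and $k-1<M$. So $V$ contributes $O(\eta^k)$.

This proves (3). When $K=M=\infty$, the last part of Lemma 1 gives $d_U=0$.

The comparison method has tableau $(\hat a_{UU'},b(U))$. Its stages $\hat X_U$ exist and are unique for small $\eta$, by the contraction principle. Put $e=x-\hat x$ and $\Delta_U=g_U-\nabla\ell(\hat X_U;z)$. Convexity and smoothness give $\langle\Delta_U,X_U-\hat X_U\rangle\ge\|\Delta_U\|^2$. Substituting (3), we get

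$$\begin{aligned}
\Big\|e-\eta\sum_Ub(U)\Delta_U\Big\|^2
&\le\|e\|^2-2\eta\sum_Ub(U)\big(\|\Delta_U\|^2-\|\Delta_U\|\|d_U\|\big)+C\eta^2\sum_U\|\Delta_U\|^2\\
&\le\|e\|^2+\eta\max_U\|d_U\|^2.
\end{aligned}$$

The second line uses $\min_Ub(U)>0$ and $\eta\le\eta_0$. The same computation with $d_U=0$ shows that the comparison method is nonexpansive.

Together with (2), induction on $t$ gives

$$\|x_t-\hat x_t\|\le C\eta^{K+1}t+C(\eta^{2k+3}t)^{1/2},$$

and the left side is zero if $K=M=\infty$. In all other cases $k=M$ or $k=K-1$. In the latter case, use $\eta^{2K+1}T\le\eta^{2K+2}T^2$. □

*Proof.* (Theorem 1) We apply the argument of [5] to $\hat x_t$. The weights are positive and the stages lie within $O(\eta)$ of $\hat x_t$. If step $t$ uses the example $z_m$, convexity therefore gives

$$\|\hat x_{t+1}-x^*\|^2\le\|\hat x_t-x^*\|^2-2\eta\big(\ell(\hat x_t;z_m)-\ell(x^*;z_m)\big)+C\eta^2.$$

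Replace $z_m$ by an independent copy. Each of its $E$ uses separates the two runs by at most $2\eta$, and all other steps are nonexpansive. Hence $\mathbb E F(\hat x_t)\le\mathbb E\,\ell(\hat x_t;z_m)+2\eta E$. Summing over $t$, the average $\tilde x$ of the $\hat x_t$ satisfies $\mathbb E F(\tilde x)-F(x^*)\le CB$.

Finally, smoothness and $\frac12\|\nabla F\|^2\le F-F(x^*)$ give

$$F(\bar x)-F(x^*)\le2\big(F(\tilde x)-F(x^*)\big)+\|\bar x-\tilde x\|^2.$$

Lemma 2 bounds the last term. □

## 5 Lower Bound

Call a schedule *spread* if two uses of the same example are always at least $C_0\eta^{-1}\log T$ steps apart. Here $C_0$ is a sufficiently large constant depending on the tableau.

**Theorem 2.** *For every spread schedule with $E\ge2$,*

$$\mathcal R\ge c\min\Big\{1,\ B+\eta^{2K+2}T^2+\frac{\eta^{2M+3}T}{\log T}\Big\}.$$

The following lemma contains the construction. It also shows that the training loss is nearly optimal on the hard problems, so the failure is one of generalization.

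**Lemma 3.** *There are constants $C_1,C_2,L\ge1$, depending only on the tableau, with the following property. Suppose that one of these cases holds:*

- **(N)** $K<\infty$ *and* $r=\min\{1,\eta^{K+1}T\}$.
- **(Z)** $M<\infty$, $K\ge M+3$ *and* $r^2=\min\{1,\eta^{2M+3}T/(C_2\log T)\}$.

*Suppose also that $E\ge2$, that $r^2\ge C_1B$, and that two uses of an example are at least $C_1\eta^{-1}\log T$ steps apart. Then there is a distribution of convex, $L$-Lipschitz, $L$-smooth losses in dimension $O(n^3)$, independent of the schedule, whose risk has a minimizer of norm at most $L$, and for which*

$$F(\bar x)-\min F\ge cr^2,\qquad F_S(\bar x)-\min F_S\le CB$$

*with probability at least $\frac12$.*

*Proof.* (Theorem 2) Apply Lemma 3 with step $\eta/L$, and take $C_0=LC_1$. The losses $L^{-3}\ell(Lx;z)$ form a problem in the sense of Section 2. Running (1) on them with step $\eta$ gives the same iterates divided by $L$. So $\mathcal R\ge cr^2$ in either case. If the hypothesis $r^2\ge C_1B$ fails, this conclusion follows from Proposition 2, which also supplies the term $B$.

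It remains to cover the last term when $M<\infty$ and $K\le M+2$. Then

$$\eta^{2M+3}T\le\eta^{K+3/2}T\le\eta+\eta^{2K+2}T^2,$$

so that term is dominated by the others. □

The rest of this section proves Lemma 3. During the first epoch, the iterate records the sample. A very weak force then points it along a direction that no training example penalizes. The stages of the integrator amplify this displacement.

We choose $C_1$ last, and no implied constant depends on it. The hypotheses give

$$\eta\le r^2/C_1,\qquad n\ge C_1^2,\qquad\eta T\ge C_1\log T. \tag{4}$$

In particular, $1/T\le\eta\le1/C_1$.

### 5.1 Switches

We need one convex function to act like different convex functions at different stages.

**Lemma 4.** *Let $\alpha_U$ be finitely many distinct vectors, and choose $0<\delta\le1$ so that their pairwise distances are at least $3\delta$. Let $0<h\le1$, and let $f_U$ be convex $\Lambda$-smooth functions. Suppose that on a set $\mathcal Y$,*

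$$\|\nabla f_U\|\le\Lambda,\qquad|f_U-f_{U'}|\le\Lambda h^2,\qquad\|\nabla f_U-\nabla f_{U'}\|\le\Lambda h.$$

*Then there is a convex, Lipschitz, smooth function of $(\sigma,y)$ whose value and gradient agree with those of $\frac\kappa2\|\sigma\|^2+f_U(y)$ whenever $\|\sigma-h\alpha_U\|\le\delta h$ and $y\in\mathcal Y$. The number $\kappa$ and the Lipschitz and smoothness constants depend only on $\Lambda$, $\delta$ and the $\alpha_U$.*

*Proof.* Take $\kappa=4\Lambda/\delta^2$. Denote the prescribed value and gradient at $x=(\sigma,y)$ by $\phi_x$ and $g_x$. We check the interpolation condition of [16]: for a large constant $\Lambda'$,

$$\phi_x-\phi_{x'}-\langle g_{x'},x-x'\rangle\ge\frac1{2\Lambda'}\|g_x-g_{x'}\|^2. \tag{5}$$

For two points with the same $U$, this is the usual inequality for a smooth convex function.

For $U\ne U'$, we have $\|\sigma-\sigma'\|\ge\delta h$. Put $D=\|\nabla f_{U'}(y)-\nabla f_{U'}(y')\|$. The left side of (5) is at least

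$$\frac\kappa2\|\sigma-\sigma'\|^2-\Lambda h^2+\frac{D^2}{2\Lambda}\ \ge\ \frac\kappa4\|\sigma-\sigma'\|^2+\frac{D^2}{2\Lambda}.$$

Also $\|g_x-g_{x'}\|^2\le\kappa^2\|\sigma-\sigma'\|^2+2\Lambda^2h^2+2D^2$. This proves (5).

Now define

$$\psi(p)=\sup_x\Big\{\phi_x+\langle g_x,p-x\rangle+\frac{\|g_x\|^2}{2\Lambda'}\Big\}.$$

By (5), the supremum at $p=x-g_x/\Lambda'$ is attained by $x$. The slopes are bounded, so $\psi$ is finite, convex and Lipschitz. Its Moreau envelope $\min_p\{\psi(p)+\frac{\Lambda'}2\|\cdot-p\|^2\}$ is convex, Lipschitz and $\Lambda'$-smooth, with value $\phi_x$ and gradient $g_x$ at $x$. □

A *switch of level $k$* is this function with $h=\eta^k$, indices $U\in\mathcal P_k$, and

$$\alpha_U=(a_U(V))_{V\in\mathcal P_{k-1}}.$$

These vectors are distinct by the definition of $\mathcal P_k$. We call the $f_U$ the *pieces* of the switch.

### 5.2 The Loss

An example is $z=(l,\xi)$, uniform on $\{1,\dots,n^2\}\times\mathbb F_2^{n+1}$. We call $l$ its label. A set of $n$ examples is *proper* if its labels are distinct. The sample is proper with probability at least $\frac12$, and we analyze the run on that event.

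Choose unit vectors $v_u\in\mathbb R^{O(n)}$, for $u\in\mathbb F_2^{n+1}$, with $|\langle v_u,v_{u'}\rangle|\le\frac1{40}$ for $u\ne u'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. For every proper set $S'$, choose $u(S')\ne0$ orthogonal over $\mathbb F_2$ to its $n$ vectors $\xi$. Write $v=v_{u(S)}$ for the actual sample.

The variable $x$ has the following coordinates:

- a vector $y$ in the space of the $v_u$;
- a scalar $\tau$;
- a memory $p\in\mathbb R^{n^2(n+1)}$;
- for each label, a *private block* $(\sigma_1,\dots,\sigma_{k_*},w)$, with $\sigma_k\in\mathbb R^{\mathcal P_{k-1}}$ and $w$ of the same dimension as $y$.

Here $k_*=K$ in case (N), and $k_*=M+1$ in case (Z). In the loss of $(l,\xi)$, the symbols $\sigma_k,w$ refer to block $l$, and $x^{(-l)}$ collects all other private blocks. A switch of level $k$ always has $\sigma_k$ as its first argument.

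Let $H_a(t)=\int_0^t\min\{a,\max\{0,t'\}\}\,dt'$. For a radius $r_1$ of order $r$, specified below, put

$$\Omega_\xi=\operatorname{conv}\{\pm r_1v_u:\ u\cdot\xi=0\}.$$

The loss is

$$\ell(x;z)=H_1\big(\operatorname{dist}(y,\Omega_\xi)\big)+H_1(\|x\|-R)+H_1\big(\|x^{(-l)}\|\big)+\mathrm{Mem}_z+\mathrm{Sep}+\mathrm{Amp}. \tag{6}$$

Every term is convex, with Lipschitz and smoothness constants $O(1)$. We call the first term the *penalty*. For a training example it vanishes at $y=\rho v$ when $|\rho|\le r_1$. The constant $R$ exceeds the $O(1)$ bound on the stage points obtained below, so the second term never acts during the run.

The assertions in Sections 5.2 to 5.4 are proved together, by induction over steps and over the stages within a step.

**Resetting the blocks.** A block has norm $O(\eta)$ after its example is used. Each later step on another example multiplies it by $1-\eta+O(\eta^2)$, through the third term of (6). Summing a geometric series, all blocks together have squared norm $O(\eta)$. So that term stays in its quadratic range. By the spacing assumption, a block has norm at most $T^{-k_*-14}$ when its example is next used.

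**Separating the stages.** The term Sep is $-\sigma_1$ plus one switch of each level $1\le k<k_*$. The pieces at level $k$ are

$$f_U(\sigma_{k+1})=-\eta^k(\sigma_{k+1})_U,\qquad\mathcal Y=\{\|\sigma_{k+1}\|\le\eta^k\}.$$

The term Amp will depend on the $\sigma_k$ only as first arguments of switches.

Write $[i]_k$ for the class of $i$ in $\mathcal P_k$. We claim that at stage $i$,

$$\sigma_k=\eta^k\alpha_{[i]_k}+O(\eta^{k+1}),\qquad1\le k\le k_*. \tag{7}$$

If (7) holds at an earlier stage $j$, the $\sigma_k$-gradient there is $-\eta^{k-1}e_{[j]_{k-1}}+O(\eta^k)$, where $e_V$ is a coordinate vector. Substitution in (1) gives (7) at stage $i$. Consequently, **at stage $i$ every switch of level $k$ uses the piece $f_{[i]_k}$.**

**Recording the sample.** View $p$ as $n^2$ groups of $n+1$ coordinates. Let $\varphi(l,\xi)$ be the unit vector supported on group $l$, with entries $(-1)^{\xi_j}/\sqrt{n+1}$. Put

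$$\mu_{S'}=\sum_{z'\in S'}\varphi(z'),\qquad\varepsilon_1=T^{-2},\quad\varepsilon_2=T^{-6},\quad\varepsilon_3=T^{-11},\qquad\bar c=\lceil\max_i|c_i|\rceil,$$

$$A_{S'}(p,y)=\varepsilon_2\big(\langle\mu_{S'},p\rangle-\eta\varepsilon_1(n+\bar c+1)\big)-\varepsilon_3\langle v_{u(S')},y\rangle.$$

The term $\mathrm{Mem}_z$ is $-\varepsilon_1\langle\varphi(z),p\rangle$ plus the Moreau envelope, with parameter one, of

$$\max\Big\{0,\ \max_{S'\ni z,\ S'\text{ proper}}A_{S'}\Big\}.$$

The gradient of this envelope is a convex combination of the slopes active at the proximal point.

Consider stage $i$ after $t$ completed steps. Let $z$ be the current example, and let $N_m$ count the earlier uses of $z_m$. Then

$$p=\eta\varepsilon_1\Big(\sum_mN_m\varphi(z_m)+c_i\varphi(z)\Big)+O(\eta T\varepsilon_2\sqrt n).$$

The proximal point lies within $O(\varepsilon_2\sqrt n)$ of the stage point, and $\|y\|=O(1)$. At the proximal point we therefore have, for $S'\ni z$,

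$$\frac{A_{S'}}{\eta\varepsilon_1\varepsilon_2}=\sum_mN_m\langle\mu_{S'},\varphi(z_m)\rangle+c_i-n-\bar c-1+O(T^{-2}).$$

Each inner product equals one if $z_m\in S'$, and is at most $1-\frac2{n+1}$ otherwise. So every $A_{S'}$ is negative for $t\le n$. For $t\ge n$, the function $A_S$ strictly exceeds every other $A_{S'}$. It is positive for $t\ge n+2\bar c+2$.

It follows that the $y$-gradient of $\mathrm{Mem}_z$ at stage $i$ is

$$-\varepsilon_3\lambda_iv,\qquad\lambda_i\in[0,1],\qquad
\lambda_i=\begin{cases}0,&t\le n,\\1,&t\ge n+2\bar c+2.\end{cases} \tag{8}$$

**The initial displacement.** Both amplifiers below keep $y$ and every $w$ parallel to $v$, and keep them zero until (8) acts. Write $y_t=\rho_tv$. We will see that, in both cases, while $|\rho|\le r_1/2$,

$$\rho^+=(1+O(\eta))\rho+\eta\varepsilon_3\Big(\sum_ib_i\lambda_i+O(\eta)\Big). \tag{9}$$

The transition in (8) lasts $O(1)$ steps, after which $|\rho|=O(\eta\varepsilon_3)$. Each of the next $O(1)$ steps adds $\eta\varepsilon_3(1+O(\eta))$. So there is a time $t_0=n+O(1)$, from which on all $\lambda_i=1$, with

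$$T^{-12}\le\eta\varepsilon_3\le\rho_{t_0}=O(\eta\varepsilon_3). \tag{10}$$

It remains to choose Amp so that the average $\bar\rho$ of the $\rho_t$ satisfies

$$\bar\rho\ge r_1/20. \tag{11}$$

### 5.3 Negative Weights

In case (N), choose $V\in\mathcal P_K$ with $b(V)=-2\nu<0$. Put

$$h=\frac r{\eta T}\le\eta^K,\qquad r_1=\nu r,\qquad[y]=\sqrt{\|y\|^2+h^2}.$$

Let Amp be $-\nu h\tau$ plus a switch of level $K$ with pieces

$$f_V(y,\tau)=H_h([y]-\tau+3h),\qquad f_U(y,\tau)=H_h([y]-\tau-3h)\quad(U\ne V).$$

These are convex and 3-smooth. Their gradients are $O(h)$, and their values differ by $O(h^2)$. So Lemma 4 applies on the whole space.

Each piece is a wall near $[y]=\tau$. The stages in $V$ meet the wall first, and their negative weight makes it attract the iterate. The linear term moves the wall outward, and $y$ follows.

We first compute without the penalty, and then check that it is inactive. Let $H_i'\in[0,h]$ be the derivative of $H_h$ at stage $i$, and put $Q=-\sum_ib_iH_i'=O(h)$. The function $\rho\mapsto h\rho/[\rho]$ is 1-Lipschitz. So the stage values of $\rho$ differ from $\rho$ by $O(\eta)(h|\rho|/[\rho]+\varepsilon_3)$, and

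$$\begin{aligned}
\rho^+-\rho&=\eta\frac\rho{[\rho]}\big(Q+O(\eta h)\big)+\eta\varepsilon_3\Big(\sum_ib_i\lambda_i+O(\eta)\Big),\\
\tau^+-\tau&=\eta(\nu h-Q).
\end{aligned} \tag{12}$$

This proves (9). It also shows that $\rho_t\ge\eta\varepsilon_3$ for all $t\ge t_0$.

**The iterate stays at the wall.** The gap $\gamma=[\rho]-\tau$ starts at $h$. Since $\varepsilon_3\le\eta h$, (12) gives

$$\gamma^+-\gamma=\eta\Big(Q\big(1+\rho^2/[\rho]^2\big)-\nu h\Big)+O(\eta^2h).$$

If $h\le\gamma\le2h$, then $H_i'=h$ on $V$ and $H_i'=0$ elsewhere. So $Q=2\nu h$, and the gap increases. If $\gamma\ge5h$, then every $H_i'=h$. So $Q=-h$, and the gap decreases. A step changes the gap by $O(\eta h)$. Hence, at all times,

$$h\le[\rho]-\tau\le6h. \tag{13}$$

**The wall moves at constant speed.** On $\rho>0$, choose $\Psi$ with $\Psi'(\rho)=[\rho]/\rho$. Then

$$1\le\Psi'\le1+h/\rho,\qquad|\Psi''|=\frac{h^2}{\rho^2[\rho]}.$$

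By Taylor's formula, the first term in the update of $\rho$ changes $\Psi$ by $\eta Q+O(\eta^2h)$. For $t\ge t_0$ the second term is positive. Adding the update of $\tau$ cancels $Q$:

$$\Psi(\rho^+)+\tau^+-\Psi(\rho)-\tau\ \ge\ \eta h\big(\nu+O(\eta)\big). \tag{14}$$

When $\rho\ge h$, the second term changes $\Psi$ by only $O(\eta\varepsilon_3)$, so (14) holds with equality.

By (13), $\tau_t=\rho_t+O(h)$. If $\rho_t>2h$, sum the equality over the steps since $\rho$ last rose above $h$. This gives

$$2\rho_t\le(t-n)\eta h\big(\nu+O(\eta)\big)+O(h).$$

Summing (14) from $t_0$, and using (10), gives

$$2\rho_t+O(h\log T)\ge(t-t_0)\eta h\big(\nu+O(\eta)\big).$$

Now $\eta h=r/T$, and $h\log T\le r/C_1$ by (4). Therefore

$$\rho_t=\frac{r_1}2\cdot\frac{(t-n)_+}T+O(r/C_1).$$

All stage values of $|\rho|$ are below $r_1$, so the penalty is inactive. Since $T\ge2n$, averaging gives $\bar\rho\ge r_1/16-O(r/C_1)$. This proves (11).

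### 5.4 Zero Weights

In case (Z), choose $V\in\mathcal P_M$ as in the definition of $M$. Let $\chi_i$ indicate membership in $V$, and put

$$d_i=a_i(V),\qquad\Gamma=\sum_ib_id_i^2,\qquad h=\frac{\eta^M}r,\qquad\theta_i=\frac{\eta hd_i}2,\qquad r_1=r.$$

The numbers $d_i$ are constant on the classes of $\mathcal P_{M+1}$. Those classes have nonnegative weights, so the choice of $V$ gives $\Gamma>0$. By (4), $h^2\le\eta/C_1$.

Let Amp be the sum of two switches, of levels $M$ and $M+1$. Their pieces for the class of $i$ are, respectively,

$$\tfrac12\|w-h\chi_iy\|^2\qquad\text{and}\qquad\tfrac12\|w-\theta_iy\|^2.$$

Take $\mathcal Y=\{\|w\|\le C\eta^{M+1},\ \|y\|\le2r\}$, with $C$ large in terms of the tableau. On this set the pieces of level $k\in\{M,M+1\}$ have values $O(\eta^{2k})$ and gradients $O(\eta^k)$. So Lemma 4 applies.

Write $W_iv$ and $Y_iv$ for the stage values of $w$ and $y$. For $-r\le Y_i\le2r$, the gradient components along $v$ are

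$$\begin{aligned}
g_i^w&=2W_i-(h\chi_i+\theta_i)Y_i,\\
g_i^y&=-h\chi_i(W_i-hY_i)-\theta_i(W_i-\theta_iY_i)-\varepsilon_3\lambda_i+(Y_i-r)_+.
\end{aligned} \tag{15}$$

The first line and the reset bound give $W_i=O(\eta^{M+1})$. So the stages remain in $\mathcal Y$ as long as $|Y_i|\le2r$.

**Growth in one step.** While $|\rho|\le0.9r$, the penalty is inactive and the step is linear in the initial values and the forcing. Consider its response to the initial values $(w,\rho)=(0,1)$ with no forcing. Successive substitution in (1), using $h^2\le\eta$, gives

$$Y_i=1+O(\eta h^2),\qquad W_i=\eta hd_i-\tfrac32\eta^2h\sum_ja_{ij}d_j+O(\eta^3h).$$

The two explicit terms of $W_i$ are constant on the classes of $\mathcal P_{M+2}$. Since $K\ge M+3$ and $b(V)=0$, every such class inside $V$ has weight zero. Thus

$$\sum_{i\in V}b_i(W_i-hY_i)=O(\eta^3h+\eta h^3).$$

Since $W_i-\theta_iY_i=\theta_i+O(\eta^2h)$, we obtain

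$$\rho^+-1=\eta\sum_ib_i\theta_i^2+O(\eta^4h^2+\eta^2h^4)=\eta^3h^2\Big(\frac\Gamma4+O(1/C_1)\Big).$$

The forcing adds $\eta\varepsilon_3(\sum_ib_i\lambda_i+O(\eta))$. The actual initial value of $w$ has norm at most $\eta^2\varepsilon_3$, so its effect is absorbed in that error. This proves (9). For $t\ge t_0$ and $0\le\rho\le0.9r$, it also gives

$$\rho^+\ge\Big(1+\frac{\Gamma\eta^{2M+3}}{8r^2}\Big)\rho\ge\Big(1+\frac{\Gamma C_2\log T}{8T}\Big)\rho.$$

Take $C_2=\max\{1,2000/\Gamma\}$. By (10), $\rho$ exceeds $0.9r$ within $\lceil T/10\rceil$ steps after $t_0$, and hence before time $0.7T$.

**Saturation.** By (15), each step and each stage moves $\rho$ by $O(\eta r)$. If $\rho\ge1.4r$, every $g_i^y$ equals $\rho-r+O(r/C_1)$, so the step decreases $\rho$. Therefore $\rho\le1.5r$ throughout, and $|Y_i|\le2r$. Once $\rho$ has exceeded $0.9r$, it stays above $0.8r$. Before $t_0$ it is $O(\eta\varepsilon_3)$, and from $t_0$ on it is positive. This proves (11).

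### 5.5 Test and Training Loss

*Proof.* (Lemma 3) At $x=0$, every switch uses the piece of the first stage. The gradient of each loss there has norm $O(1)$ in its own block, vanishes in the other blocks, and is $O(B)$ in the remaining coordinates. Averaging over distinct blocks, and using $n^{-1/2}\le B$, gives

$$\|\nabla F(0)\|=O(B),\qquad\|\nabla F_S(0)\|=O(B).$$

By convexity and the second term of (6),

$$F(x)\ge F(0)-CB\|x\|+H_1(\|x\|-R),$$

and the same holds for $F_S$. So both functions have minimizers of norm $O(1)$, and $\min F_S\ge F_S(0)-O(B)$. We can now fix $L$.

**Test loss.** A fresh example has $u(S)\cdot\xi=1$ with probability $\frac12$. In that case every point of $\Omega_\xi$ has inner product at most $r_1/40$ with $v$. By (11), $\operatorname{dist}(\bar y,\Omega_\xi)\ge r_1/40$. Bounding the other terms of (6) below by their tangent planes at zero, we get

$$F(\bar x)-F(0)\ge\tfrac12H_1(r_1/40)-O(B)\ge cr^2,$$

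because $B\le r^2/C_1$.

**Training loss.** Let $x^\circ$ be $\bar x$ with all private blocks set to zero. At $x^\circ$, every switch again uses the piece of the first stage, and the memory term is $O(1/T)$.

In case (N), the penalty vanishes, and $\mathrm{Amp}\le O(h)=O(B)$ by (13) and convexity. In case (Z), $\mathrm{Amp}=O(\eta^2)$. There (15) gives $g_i^y=(\rho-r)_++O(\eta r)$, since $h^2\le\eta$ and $\varepsilon_3\le\eta r$. So the saturation argument sharpens to $\rho_t\le r+O(\eta r)$, and the training penalty is $O(\eta^2)$. In both cases, $F_S(x^\circ)\le F_S(0)+O(B)$.

The private part of $\nabla F_S(x^\circ)$ has norm $O(n^{-1/2})$, and $\|\bar x-x^\circ\|^2=O(\eta)$. Smoothness now gives

$$F_S(\bar x)\le F_S(0)+O(B)\le\min F_S+O(B).\qquad\square$$

## 6 Order and Step Size

**Theorem 3.** *Fix $E\ge2$, use the same ordering in every epoch, and let $n\to\infty$.*

1. *Let $\eta=n^{-\gamma}$ with $0<\gamma<1$. Then $\mathcal R\to0$ if $\gamma>1/q$, and $\mathcal R$ stays bounded away from zero if $\gamma<1/q$. This also holds with an independent uniform shuffle in each epoch.*
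2. *The best rate $\inf_{\eta\le\eta_0}\mathcal R$ is $\Theta(n^{-1/2})$ if $K\ge2$, and $\Theta(n^{-2/5})$ if $K=1$. If $K=1$, the step $\eta=n^{-1/2}$ gives $\mathcal R=\Theta(1)$.*
3. *Every explicit method of order at least five has $q<\infty$. It therefore has constant worst-case excess risk for some steps $n^{-\gamma}$ at which the excess risk of SGD tends to zero.*

*The constants here may also depend on $E$.*

*Proof.* For (1), a fixed ordering is spread for large $n$, so Theorems 1 and 2 apply. Independent shuffles fail to be spread with probability $O(E\eta^{-2}\log^2T/n)$. This tends to zero when $\gamma<1/q\le\frac12$. The hard problem does not depend on the schedule, so the lower bound carries over.

For (2), Theorem 1 gives the upper bounds, with $\eta=n^{-1/2}$ if $K\ge2$ and $\eta=n^{-3/5}$ if $K=1$. Proposition 2 gives the lower bound $n^{-1/2}$. Now let $K=1$. If the schedule is spread, use Theorem 2 and

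$$\frac1{\eta T}+\eta^4T^2\ge T^{-2/5}.$$

Otherwise $\eta T=O(\log n)$, and Proposition 2 gives $\mathcal R\ge c/\log n$. The last assertion follows by substituting $\eta=n^{-1/2}$ in both theorems.

For (3), we use the classical argument from [13]. Suppose that $K=M=\infty$ and that the order is at least five. Put $e_i=\sum_ja_{ij}c_j-c_i^2/2$. Three of the order conditions give

$$\sum_ib_ie_i^2=\frac1{20}-\frac1{10}+\frac1{20}=0.$$

Both $c_i$ and $e_i$ are constant on the classes of $\mathcal P_{s-1}$, whose weights are nonnegative. So $e_i=0$ on every class of positive weight.

Let $i$ be the first stage that lies in a class of positive weight and has $c_i\ne0$. It exists because $\sum_ib_ic_i=\frac12$. Consider any class $V$ with a nonzero node. If $b(V)>0$, then $a_i(V)=0$ by explicitness and the choice of $i$. If $b(V)=0$, then $a_i(V)=0$ because $M=\infty$. Hence $e_i=-c_i^2/2\ne0$, a contradiction. □

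## 7 Conclusion

On smooth convex losses, the test error of a Runge-Kutta optimizer is governed by the signs of its weights, summed over stages that stay close together. Positive weights preserve the guarantee of SGD. Zero or negative weights can cause overfitting at the rates in Theorems 1 and 2, and beyond order four one of these defects is unavoidable.

The two schemes tested in [1] have positive weights. Our results therefore show that they have the same worst-case rate as SGD in this setting. A worse rate for them would have to come from something outside it, such as nonconvexity, nonsmoothness or large steps.

We have not determined whether the factor $\log T$ in Theorem 2 is necessary. Our hard losses also depend on $n,T,\eta$, and their curvature varies on the scale of the distances between stages. The sharp rates under bounds on higher derivatives remain open.
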